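\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Adversarial Classification at Every Budget: Partial Regularity and the Geometric Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study binary classifiers that are optimal against an adversary who may move each input by a Euclidean distance $\e$. Garc\'ia Trillos and Murray derived a necessary condition and an evolution equation in $\e$ for the decision boundary, assuming it to be smooth, and related them to minimizers for small $\e$. We establish both equations without assuming that the boundary is smooth or that $\e$ is small. For smooth positive densities on $\R^d$, every $\e>0$ and every minimizer, the measure-theoretic boundaries of the robustly classified regions are smooth outside a relatively closed set of dimension at most $d-5/3$. Between their smooth parts the decision boundary is smooth and satisfies the necessary condition classically. In the plane the regions are curvilinear polygons, and corners do occur for Gaussian mixtures. For almost every choice of class weights, the regions are unique for all but countably many $\e$, and for almost every $\e$ the regular part of the decision boundary moves by the evolution equation.
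\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, classification, partial regularity, geometric flow, optimal transportation, Monge--Amp\`ere equation

\section{Introduction}

Consider two classes in $\R^d$ with densities $\rho_0,\rho_1$ and weights $w_0,w_1$, and a classifier that assigns the label $1$ on a set $A$. Without an adversary the best choice is the Bayes classifier $\{w_1\rho_1>w_0\rho_0\}$, whose geometry can be read off from the densities. If an adversary may move each input by a distance $\e$, no such formula is available. One would like to know what optimal classifiers look like, and how they change with the budget $\e$.

Garc\'ia Trillos and Murray \cite{GM} proposed an answer in terms of differential equations. They showed that a sufficiently smooth optimal decision boundary, with outer normal $\nu$ and principal curvatures $\kappa_j$, satisfies
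\begin{equation}\label{eq:nec}
w_1\rho_1(z-\e\nu)\prod_{j=1}^{d-1}(1-\e\kappa_j)=w_0\rho_0(z+\e\nu)\prod_{j=1}^{d-1}(1+\e\kappa_j),\qquad z\in\partial A.
\end{equation}
Formal differentiation in $\e$ then gives their geometric flow. In terms of the normal velocity $v$ it reads
\begin{equation}\label{eq:flow}
v\,(g_0-g_1)\cdot\nu+(g_0+g_1)\cdot(\nu-\e\nabla v)+2\tr\Big[(I-\e^2\kappa^2)^{-1}\big(\kappa-\e\nabla^2v-\e v\kappa^2\big)\Big]=0.
\end{equation}
Here $\kappa=D\nu$ is the shape operator, the derivatives of $v$ are tangential, $g_0=\nabla\log\rho_0(z+\e\nu)$ and $g_1=\nabla\log\rho_1(z-\e\nu)$. At $\e=0$ this is a weighted mean curvature flow with a drift. For $d\geq2$, it is proved in \cite{GM} that if the flow has a regular solution starting from a non-degenerate Bayes boundary, then this solution is optimal for small $\e$. That paper leaves open whether minimizers are smooth, whether singularities can appear, and what happens at larger budgets, where uniqueness is expected to fail only at exceptional values of $\e$.

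We address these questions in every dimension and on the whole range $0<\e<\infty$, with no assumption on the Bayes classifier. The risk depends on $A$ only through the two regions in which the adversary cannot change the prediction,
\begin{equation}\label{eq:cores}
\Omega_1=\{\dist(\cdot,A^c)>\e\},\qquad \Omega_0=\{\dist(\cdot,A)>\e\}.
\end{equation}
We call them the \emph{cores} of $A$, and their boundaries the \emph{margins}. The problem pins down $\partial A$ only where the two margins face each other at distance exactly $2\e$ (Remark \ref{rem:slack}), so our results are phrased in terms of the margins. Informally, they are as follows.

\begin{theorem}\label{thm:informal}
Let $\rho_0,\rho_1$ be smooth and positive, with a mild decay at infinity.
\begin{enumerate}[(i)]
\item For every $\e>0$ and every minimizer, the measure-theoretic boundaries of the cores are smooth outside a relatively closed set of Hausdorff dimension at most $d-5/3$. Midway between their regular parts, $\partial A$ is a smooth hypersurface that satisfies $|\kappa_j|<1/\e$ and \eqref{eq:nec}.
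\item If $d=2$, the margins consist of smooth arcs that meet at a locally finite set of corners.
\item In every dimension $d\geq2$, singular sets of dimension $d-2$ occur for Gaussian mixtures whose Bayes boundary is smooth.
\item For almost every choice of the weights, the cores are unique for all but countably many $\e$. For almost every $\e$, the regular part of $\partial A$ has a smooth normal velocity, which solves \eqref{eq:flow}.
\end{enumerate}
\end{theorem}

The precise statements are Theorems \ref{thm:partial}, \ref{thm:plane}, \ref{thm:unique} and \ref{thm:flow}, and Proposition \ref{prop:example}. For $d\geq3$ we do not know whether $d-5/3$ can be lowered to $d-2$.

The proof starts from two necessary conditions that require no regularity. The first says that the map $x\mapsto x+2\e\nu(x)$ carries the weighted area of one margin onto that of the other. Thus the two unknown hypersurfaces solve a transport problem in dimension $d-1$. The second comes from a second variation. It says that the points at which a core contains no tangent ball of radius $\mu$ have weighted area $O(\mu)$. We then show that if such balls exist at two facing points, the margins are smooth within a distance of order $\mu^{3/2}$ of them. The difficulty is that the margins are not known to be graphs at the relevant scale, and that distant parts of one core constrain the other. Part (iv) combines this regularity theory with the semiconcavity of the optimal risk in the budget and the weights jointly.

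Section \ref{sec:lit} discusses earlier work and Section \ref{sec:setup} fixes the setting. The necessary conditions are derived in Section \ref{sec:nec}, and partial regularity is proved in Section \ref{sec:partial}. Section \ref{sec:plane} treats the plane and the example, and Section \ref{sec:flow} treats uniqueness and the flow. Section \ref{sec:conclusion} lists open questions. The Appendix contains the regularity theorems that we quote and a Liouville lemma.

\section{Related literature}\label{sec:lit}

\subsection{Adversarial learning}
The optimal adversarial risk was expressed as a transport cost between the two classes in \cite{BCM,PJ}, and for unbalanced classes in \cite{GM}. That duality couples the densities in $\R^d$. The coupling used here lives on the margins. Minimizers exist by \cite{AFM,BGM}. Bungert, Garc\'ia Trillos and Murray \cite{BGM} also showed that minimizers are closed under unions and intersections, an idea we use in Section \ref{sec:flow}, and that \emph{some} minimizer has a $C^{1,1/3}$ boundary. This is the closest earlier regularity result for a fixed budget. It holds for arbitrary data, and it gives neither curvatures nor \eqref{eq:nec}.

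Much of the later geometric work concerns $\e\to0$. It includes Gamma-convergence \cite{BS}, convergence of an iterative scheme to mean curvature flow \cite{BLS}, and Hausdorff convergence to the Bayes classifier \cite{MM,MMS}. Morris, Murray and Stinson \cite{MMS} obtain optimal rates with barriers, and note that a direct argument from \eqref{eq:nec} is conditional because regularity is not known. Frank \cite{Fa,Fb} introduced a notion of uniqueness that ignores the parts of $A$ that do not affect the risk. She analyzed it in one dimension and asked when it holds for well-behaved distributions. Theorem \ref{thm:unique} gives a generic answer for every norm and dimension.

\subsection{Regularity in optimal transportation}
Optimal maps are smooth under structural conditions on the domains and the cost \cite{Caf,MTW}, and may be discontinuous otherwise \cite{Loe}. They are always smooth outside a closed null set. This is due to Figalli and Kim \cite{FK} for the quadratic cost and to De Philippis and Figalli \cite{DF} for general costs. For the quadratic cost and smooth domains, the singular set has codimension at least one \cite{CLLLW}. These theorems concern given measures on given domains. In our problem the measures and the hypersurfaces that carry them are unknowns, and the local cost is not quadratic.

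We use the local regularity theorem of \cite{DF} and the small perturbation theorem of Savin \cite{Sav}. The normalization of sections in Section \ref{sec:partial} follows Caffarelli's method; see \cite{Fig}. Bounding a dimension by combining a regularity criterion with a weak-type estimate on second derivatives is an idea of Armstrong, Silvestre and Smart \cite{ASS}; see also \cite{Moo}. Lemmas \ref{lem:collar} and \ref{lem:kneser} are weighted forms of classical estimates for parallel sets that go back to Kneser \cite{Kne}.

\section{Problem setup}\label{sec:setup}

Let $d\geq2$ and $n=d-1$. Let $w_0,w_1>0$ with $w_0+w_1=1$, and put $f_i=w_i\rho_i$. We identify a density with the measure that it defines. The adversarial risk of a Borel set $A$ is
\[
R_\e(A)=f_0(\{\dist(\cdot,A)\leq\e\})+f_1(\{\dist(\cdot,A^c)\leq\e\})=1-f_1(\Omega_1)-f_0(\Omega_0).
\]
Positive level sets of a distance function are Lebesgue null, so open and closed attack balls give the same risk.

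\begin{assumption}\label{ass}
The probability densities $\rho_0,\rho_1$ are positive and smooth on $\R^d$, and
\[
\int_{\R^d}\sup_{B_1(x)}\big(\rho_i+|\nabla\rho_i|\big)\,dx<\infty,\qquad i=0,1.
\]
\end{assumption}

This is assumed throughout. The integral is then finite for balls of any radius. The assumption holds for Gaussian mixtures, and for arbitrary class distributions after Gaussian noise of any positive variance is added.

Call a pair of Borel sets $(U_1,U_0)$ \emph{admissible} if $\dist(U_1,U_0)\geq2\e$.

\begin{lemma}\label{lem:cores}
The cores of a minimizer $A$ maximize $f_1(U_1)+f_0(U_0)$ among admissible pairs, and
\begin{equation}\label{eq:dual}
\Omega_i=\{\dist(\cdot,\Omega_{1-i})>2\e\},\qquad i=0,1.
\end{equation}
\end{lemma}

\begin{proof}
If $x\in\Omega_1$ and $y\in\Omega_0$, then $|x-y|\geq\dist(x,A^c)+\e$. Hence the cores are admissible, and $\Omega_1\subset\tilde\Omega_1:=\{\dist(\cdot,\Omega_0)>2\e\}$. If $(U_1,U_0)$ is admissible, the set $\{\dist(\cdot,U_1)<\e\}$ has risk at most $1-f_1(U_1)-f_0(U_0)$. This proves maximality, and it follows that $\tilde\Omega_1\setminus\Omega_1$ is null. If $B_t(x)\subset\tilde\Omega_1$, then $\dist(\cdot,A^c)\geq\e$ on $B_t(x)$ by continuity, so $\dist(x,A^c)\geq\e+t$. Thus $\tilde\Omega_1=\Omega_1$. The case $i=0$ is symmetric.
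\end{proof}

\subsection{Margins and partners}
Until Section \ref{sec:flow} we fix a minimizer and rescale so that $2\e=1$. If one core is empty, the other is $\R^d$ and there is nothing to prove, so we assume that neither is empty. Let $S_i=\partial\Omega_i$. A \emph{partner} of $x\in S_i$ is a point $y\in\overline{\Omega}_{1-i}$ with $|x-y|=1$, and $y-x$ is its \emph{direction}. By \eqref{eq:dual}, every $x\in S_i$ has a partner $y$. Moreover $y\in S_{1-i}$, the point $x$ is a partner of $y$, and $B_1(y)$ is disjoint from $\Omega_i$. For a partner direction $\nu$ at $x$, the last property says that
\begin{equation}\label{eq:ball}
(z-x)\cdot\nu\leq\tfrac12|z-x|^2\qquad\text{for all }z\in\overline{\Omega}_i.
\end{equation}
Applying \eqref{eq:ball} at two points gives the following fact, for any unit vector $e$ and small $\gamma$.
\begin{itemize}
\item[(G)] The points of $S_i$ in a ball of radius $\gamma$ that have a partner direction within $\gamma$ of $e$ lie on a single graph over $e^\perp$, with Lipschitz constant $O(\gamma)$.
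\end{itemize}

Let $S_i^*$ be the set of $x\in S_i$ that have exactly one partner, which we write as $T(x)=x+\nu(x)$. This is a Borel set on which $T$ is continuous. Let $\partial^e\Omega_i\subset S_i$ be the measure-theoretic boundary, that is, the set where neither $\Omega_i$ nor its complement has Lebesgue density zero.

\begin{lemma}\label{lem:lip}
A point $x\in S_i$ belongs to $\partial^e\Omega_i$ if and only if some unit vector $e$ has a positive inner product with all partner directions at $x$. In that case $\Omega_i$ is, near $x$, the subgraph of a Lipschitz function over $e^\perp$. Moreover $\HH^n(\partial^e\Omega_i\setminus S_i^*)=0$.
\end{lemma}

\begin{proof}
Suppose that $e$ exists. For $z$ near $x$, the points of $\overline{\Omega}_{1-i}$ nearest to $z$ are close to partners of $x$. So near $x$ the $1$-Lipschitz function $\dist(\cdot,\Omega_{1-i})$ decreases at a fixed positive rate in the direction $e$, and \eqref{eq:dual} shows that $\Omega_i$ is a Lipschitz subgraph. Wherever the graph has a tangent plane, \eqref{eq:ball} determines the partner.

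If no such $e$ exists, then $\sum_j a_j\nu_j=0$ for some partner directions $\nu_j$ and some $a_j>0$. By \eqref{eq:ball}, $\Omega_i\cap B_r(x)$ then lies in the slab $|(z-x)\cdot\nu_1|\leq Cr^2$, so $\Omega_i$ has density zero at $x$.
\end{proof}

We write $\sigma_i$ for the restriction of $\HH^n$ to $\partial^e\Omega_i$, or equivalently to $S_i^*$, and we put $m_i=f_i\sigma_i$. The \emph{depth} of $x\in S_i^*$ is
\[
\tau(x)=\sup\{s\geq0:\ \dist(x-s\nu(x),\Omega_{1-i})=1+s\}.
\]
The equality in this definition holds for every finite $s\in[0,\tau(x)]$, and then $B_s(x-s\nu(x))\subset\Omega_i$.

A point $x\in S_i$ is \emph{regular} if $\Omega_i$ is a smooth domain near $x$ and $\Omega_{1-i}$ is a smooth domain near $T(x)$. The other points of $S_i$ form the closed \emph{singular set} $\Sigma_i$. The \emph{regular part of the decision boundary} is
\[
\partial_{\rm reg}A=\{x+\e\nu(x):\ x\in S_1\setminus\Sigma_1\}.
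\]

\begin{remark}\label{rem:slack}
If $z\in\partial A$ is not the midpoint of two partners, then $\dist(z,\Omega_i)>\e$ for some $i$. An arbitrary Borel subset of a small ball around $z$ can then be given the label $1-i$ without increasing the risk. For this reason we look for regularity only at midpoints.
\end{remark}

\section{Necessary conditions without regularity}\label{sec:nec}

We vary the cores by adding and removing thin collars. The next lemma estimates their volumes.

\begin{lemma}\label{lem:collar}
For every Borel function $g\geq0$ and every $t\in(0,1)$,
\begin{align}
\int_{\{0<\dist(\cdot,\Omega_i)<t\}}g\,dz&\geq\int_0^t(1-s)^n\int g(x+s\nu(x))\,d\sigma_i(x)\,ds,\label{eq:outer}\\
\int_{\{1<\dist(\cdot,\Omega_{1-i})<1+t\}}g\,dz&\leq\int_0^t(1+s)^n\int_{\{\tau\geq s\}}g(x-s\nu(x))\,d\sigma_i(x)\,ds.\label{eq:inner}
\end{align}
\end{lemma}

\begin{proof}
Write $\Delta$ for the difference of a quantity at two points of $S_i^*$. By \eqref{eq:ball}, $\Delta x\cdot\Delta\nu\geq-|\Delta x|^2$. So the map $z=x+s\nu(x)$, which takes values in $\{\dist(\cdot,\Omega_i)=s\}$, satisfies $|\Delta z|\geq(1-s)|\Delta x|$. The coarea formula gives \eqref{eq:outer}.

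Now let $\dist(z,\Omega_{1-i})=1+s$ with $s>0$, and let $y\in\overline{\Omega}_{1-i}$ be a nearest point. The point $x\in[y,z]$ with $|x-y|=1$ lies in $S_i$ by \eqref{eq:dual}. It has no other partner, since such a partner would be closer to $z$ than $y$ is. Thus $z=x-s\nu(x)$ and $\tau(x)\geq s$. For two such points $z,\tilde z$ we have $|z-\tilde y|\geq1+s$ and $|\tilde z-y|\geq1+s$. Squaring and adding gives $\Delta z\cdot\Delta\nu\geq-|\Delta z|^2/(1+s)$. Hence $\Delta x\cdot\Delta z\geq|\Delta z|^2/(1+s)$, so $|\Delta z|\leq(1+s)|\Delta x|$. The coarea formula gives \eqref{eq:inner}.
\end{proof}

The second part of the proof also shows that $S_i^*$ is dense in $S_i$. Taking $g(z)=\sup_{B_2(z)}(f_i+|\nabla f_i|)$ in \eqref{eq:outer}, we obtain
\begin{equation}\label{eq:finite}
\int\sup_{B_1(x)}(f_i+|\nabla f_i|)\,d\sigma_i(x)<\infty.
\end{equation}
In particular, $m_i$ is finite and $\sigma_i$ is locally finite.

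\begin{proposition}\label{prop:nec}
For $i=0,1$ the following hold.
\begin{enumerate}[(i)]
\item $T_\sharp m_i=m_{1-i}$. Consequently $\pi=(Id\times T)_\sharp m_1$ is a coupling of $m_1$ and $m_0$, concentrated on pairs of partners in $S_1^*\times S_0^*$.
\item There is a constant $C$ such that $m_i(\{\tau<\mu\})\leq C\mu$ for all $\mu>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $F\subset S_1^*$ be compact. The pair
\[
\big(\Omega_1\cup\{\dist(\cdot,F)<t\},\ \Omega_0\setminus\{\dist(\cdot,F)<1+t\}\big)
\]
is admissible. By \eqref{eq:outer}, its first set gains mass at least $t\,m_1(F)+o(t)$. By \eqref{eq:inner}, its second set loses at most
\[
t\,m_0(\{\dist(\cdot,F)<1+2t\})+o(t)=t\,m_0(T^{-1}F)+o(t).
\]
Lemma \ref{lem:cores} and inner regularity give $m_1\leq T_\sharp m_0$. Symmetrically, $m_0\leq T_\sharp m_1$. The two finite measures therefore have the same mass $\bar m$, and both inequalities are equalities.

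(ii) Compare with the admissible pair $(\{\dist(\cdot,\Omega_1)<t\},\{\dist(\cdot,\Omega_1)\geq1+t\})$. By Lemma \ref{lem:collar} and \eqref{eq:finite}, the gain is at least $t\bar m-Ct^2$, and the loss is at most $\int_0^tm_0(\{\tau\geq s\})\,ds+Ct^2$. Hence
\[
\tfrac t2\,m_0(\{\tau<t/2\})\leq\int_0^tm_0(\{\tau<s\})\,ds\leq2Ct^2,\qquad 0<t<1.
\]
This proves the claim for $\mu<1/2$, and for larger $\mu$ it is trivial. The case $i=1$ is symmetric.
\end{proof}

Part (i) is a weak form of \eqref{eq:nec}, as we now check.

\begin{corollary}\label{cor:classical}
Suppose that $\Omega_1$ is a $C^{2,1/2}$ domain near $x\in S_1$ and that $\Omega_0$ is a $C^{2,1/2}$ domain near $T(x)$. Then $x$ is regular, and on $S_1$ near $x$ we have
\begin{equation}\label{eq:MA}
I+D\nu>0,\qquad f_0(x+\nu)\det(I+D\nu)=f_1(x).
\end{equation}
Near $x+\e\nu(x)$ the boundary $\partial A$ is smooth, and it satisfies $|\kappa_j|<1/\e$ and \eqref{eq:nec}.
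\end{corollary}

\begin{proof}
Near $x$ and $T(x)$ the partners are unique, and the two partner maps are $C^1$ and inverse to each other. So $DT=I+D\nu$ is invertible. It is non-negative by \eqref{eq:ball}. Proposition \ref{prop:nec}(i) and a change of variables give \eqref{eq:MA}. Written for a graph, this equation has smooth data and is elliptic at the solution. Schauder theory shows that $S_1$ is smooth near $x$, and likewise $S_0$ near $T(x)$.

The map $(x,s)\mapsto x+s\nu(x)$ is a local diffeomorphism for $0\leq s\leq1$. By \eqref{eq:cores}, its values lie in $A$ for $s<\e$ and in $A^c$ for $s>\e$. So $\partial A$ coincides locally with the parallel surface $s=\e$. The maps $z\mapsto z\mp\e\nu$ from this surface to $S_1$ and $S_0$ have the positive definite differentials
\[
I-\e\kappa=(I+\e D\nu)^{-1},\qquad I+\e\kappa=(I+D\nu)(I+\e D\nu)^{-1},
\]
where $D\nu$ is computed on $S_1$. Now \eqref{eq:nec} follows from \eqref{eq:MA}.
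\end{proof}

\section{Partial regularity of minimizers}\label{sec:partial}

Put $\alpha=1$ if $d=2$ and $\alpha=2/3$ if $d\geq3$.

\begin{theorem}\label{thm:partial}
Let $\e>0$ and let $A$ be any minimizer of $R_\e$. For $i=0,1$ the regular points are open and dense in $S_i$. For every compact set $F$ there is a constant $C$ such that
\begin{equation}\label{eq:mink}
\HH^{d-1}\big(\{x\in\partial^e\Omega_i\cap F:\ \dist(x,\Sigma_i)<r\}\big)\leq Cr^\alpha\qquad\text{for all }r>0.
\end{equation}
The set $\Sigma_i\cap\partial^e\Omega_i$ has Hausdorff dimension at most $d-1-\alpha$. Near each point of $\partial_{\rm reg}A$, the boundary $\partial A$ is a smooth hypersurface that satisfies $|\kappa_j|<1/\e$ and \eqref{eq:nec}.
\end{theorem}

We first show that a point is regular if the partner relation is close to the identity after a linear change of variables. The change of variables may be very eccentric. We then show that a lower bound on the two depths produces such a change of variables. Below, $e$ is the last coordinate vector and $\xi=(\xi',\xi_d)\in\R^n\times\R$.

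\begin{lemma}\label{lem:flat}
For every $L$ there is $\gamma=\gamma(d,L)>0$ with the following property. Suppose that $|\nabla\log f_i|\leq L$ on $B_2$. Let $h>0$, and let $M,N$ be $n\times n$ matrices with
\[
M^TN=hI,\qquad\|M\|,\|N\|\leq\gamma,\qquad\|M\|^2\|N\|^2\leq\gamma h.
\]
Suppose that for $|p|,|q|\leq5$ there are points $\xi(p)\in S_1$ and $e+\eta(q)\in S_0$ with
\[
\xi(p)'=Mp,\qquad\eta(q)'=Nq,\qquad|\xi(p)|,|\eta(q)|\leq\gamma.
\]
Suppose finally that for $|p|\leq4$ every partner of $\xi(p)$ has the form $e+\eta(q)$ with $|q-p|\leq\gamma$, and that the same holds with the two margins exchanged. Then $\xi(p)$ is regular for $|p|\leq1/300$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $\gamma\to0$. By (G) and Lemma \ref{lem:lip}, the points $\xi(p)$ with $|p|<4$ form the graph of a function $\varphi$ with Lipschitz constant $o(1)$, and near each of them $\Omega_1$ is the subgraph. In the variable $p$, the measure $m_1$ on this graph has density
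\begin{equation}\label{eq:dens}
f_1(\xi(p))\sqrt{1+|\nabla\varphi(Mp)|^2}\,|\det M|,
\end{equation}
which is a constant times $1+o(1)$. The same is true of $m_0$ in the variable $q$. Since $\pi$ moves mass by at most $\gamma$ in these variables, the ratio of the two constants is $1+o(1)$. After dividing by one of them, both densities are $1+o(1)$.

Let $\beta(z)=\sqrt{1-z}$. We have $1+\eta_d-\xi_d\geq\beta(|\xi'-\eta'|^2)$, with equality exactly for partners. Put $a=|Mp|^2$ and $a'=|Nq|^2$, and define
\begin{gather*}
u(p)=\frac{1-\xi_d(p)-\beta(a)}h,\qquad \bar u(q)=\frac{1+\eta_d(q)-\beta(a')}h,\\
b(p,q)=\frac{\beta(a+a'-2h\,p\cdot q)-\beta(a)-\beta(a')+1}h.
\end{gather*}
Then $u(p)+\bar u(q)\geq b(p,q)$, with equality exactly for partners. Furthermore,
\[
b(p,q)=-2\,p\cdot q\int_0^1\beta'(a+a'-2rh\,p\cdot q)\,dr+\frac{aa'}h\int_0^1\!\!\int_0^1\beta''(ra+r'a')\,dr\,dr'.
\]
The bounds on $M$ and $N$ imply that $h\leq\gamma^2$ and that $b=p\cdot q+o(1)$ in $C^3(B_5\times B_5)$. On $B_4$ we have $u=\max_q(b(\cdot,q)-\bar u(q))$, so $\nabla u(p)=p+o(1)$ almost everywhere. Thus $u=|p|^2/2+o(1)$ up to an additive constant, and likewise for $\bar u$.

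We apply Theorem \ref{thm:DF} with $c=-b$ to the $c$-convex function $\sup_{|q|<3}(b(\cdot,q)-\bar u(q))$. It equals $u$ on $B_2$ and is within $o(1)$ of $u$ on $B_3$. We take $\mathcal C_1=\overline B_1$, and we let $\mathcal C_2$ be the set of $q$ that correspond to partners of $\xi(\mathcal C_1)$. This set is closed, and $B_{1/2}\subset\mathcal C_2\subset B_2$. Almost every point of either margin has a single partner, so the partner map pushes the first density on $\mathcal C_1$ to the second on $\mathcal C_2$. We conclude that $u$, and by symmetry $\bar u$, belongs to $C^{1,1/2}(B_{1/9})$.

By \eqref{eq:dens}, both densities are now $C^{0,1/2}$ on $B_{1/9}$. After dilating $p$ and $q$ by the factor $30$, the second part of Theorem \ref{thm:DF} gives $u,\bar u\in C^{2,1/2}(B_{1/270})$. Corollary \ref{cor:classical} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:radius}
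For every compact set $F$ there is $c>0$ with the following property. If $x\in S_1^*\cap F$ and $y\in S_0^*$ are partners with $\tau(x),\tau(y)\geq\mu$, where $0<\mu\leq1$, then $\dist(x,\Sigma_1)\geq c\mu^{1/\alpha}$.
\end{proposition}

We argue by compactness. Steps 1--3 encode all the constraints between the cores, including the distant ones, in a single convex function. Steps 4 and 5 show that this function is asymptotically quadratic.

\begin{proof}
Suppose that the claim fails. Then there are such $x_k,y_k,\mu_k$ and numbers $\delta_k\to0$ with $\dist(x_k,\Sigma_1)<\delta_k\mu_k^{1/\alpha}$. We mostly omit the index $k$, and $o(1)$ refers to $k\to\infty$.

\textbf{Step 1: [Coordinates]} After a rigid motion, $x_k=0$ and $y_k=e$. Put $h=\delta\mu^2/4$. To points $\xi$ and $e+\eta$ we associate
\[
p=\frac{\xi'}{\sqrt h},\qquad s=\frac{|\xi|^2/2-\xi_d}h,\qquad q=\frac{\eta'}{\sqrt h},\qquad t=\frac{|\eta|^2/2+\eta_d}h.
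\]
Then
\begin{equation}\label{eq:identity}
\frac{|e+\eta-\xi|^2-1}{2h}=s+t-p\cdot q-\frac{\xi_d\eta_d}h.
\end{equation}
Since $\tau(e)\geq\mu$, every $\xi\in\overline\Omega_1$ satisfies $|\xi-(1+\mu)e|\geq1+\mu$, which gives $hs\geq\mu|\xi|^2/4$. The same argument applies to $\Omega_0$. So for \emph{all} $\xi\in\overline\Omega_1$ and $e+\eta\in\overline\Omega_0$,
\begin{equation}\label{eq:size}
|\xi|^2\leq\delta\mu s,\qquad|\xi_d|\leq\tfrac12\delta\mu s,\qquad|\eta|^2\leq\delta\mu t,\qquad|\eta_d|\leq\tfrac12\delta\mu t.
\end{equation}
Hence $|\xi_d\eta_d|\leq h\delta st$, and \eqref{eq:identity} yields
\begin{equation}\label{eq:polar}
p\cdot q\leq s+t+\delta st\quad\text{always},\qquad p\cdot q\geq s+t-\delta st\quad\text{for partners}.
\end{equation}
Define the convex functions
\[
W(p)=\sup_{e+\eta\in\overline\Omega_0}(p\cdot q-t),\qquad V(q)=\sup_{\xi\in\overline\Omega_1}(p\cdot q-s).
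\]
They are non-negative and vanish at the origin. Moreover
\begin{equation}\label{eq:W}
\sqrt\mu\,|p|-2\leq W(p)\leq|p|^2/\mu,
\end{equation}
and likewise for $V$. The upper bound follows from $t\geq\mu|q|^2/4$. For the lower bound, note that $\overline\Omega_0$ contains $\overline B_\mu((1+\mu)e)$, and that the point of the lower hemisphere over any $q$ with $|q|=\sqrt\mu$ has $t\leq2$.

\textbf{Step 2: [The margins cover the sublevel sets]} Fix $R\geq1$ and $\theta\in(0,1)$. We claim the following for large $k$.
\begin{itemize}
\item[(C)] Over each $p\in\theta\{W\leq R\}$ there is a point of $S_1$ with $s\leq R$, all of whose partners have $t\leq2R/(1-\theta)$.
\end{itemize}
By \eqref{eq:W}, the vector $\xi'=\sqrt h\,p$ satisfies $|\xi'|^2\leq C_R\delta\mu$. Put $\xi_d=1-\sqrt{1+2hR-|\xi'|^2}$. Then $s=R$ and $|\xi_d|\leq C_R\delta\mu$. For every $e+\eta\in\overline\Omega_0$ we have $p\cdot q\leq\theta(R+t)$, and $|\xi_d\eta_d|\leq2C_Rh\delta t$ by \eqref{eq:size}. So the right side of \eqref{eq:identity} is at least $(1-\theta)R$ for large $k$, and $\xi\in\Omega_1$ by \eqref{eq:dual}.

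Now increase $\xi_d$ until $s=0$. There $|\xi-e|=1$, so the point has left $\Omega_1$. It has therefore met $S_1$ with $s\leq R$. By \eqref{eq:polar}, any partner of this point of $S_1$ satisfies $(1-\delta R)t\leq p\cdot q\leq\theta(R+t)$. This proves (C). The symmetric statement holds for $S_0$ and $V$.

Call a pair of partners \emph{near} if $s,t\leq\delta^{-1/3}$. Near pairs have $|\xi|,|\eta|\leq\delta^{1/3}$. So (G), with $\gamma=2\delta^{1/3}$, places their first points on a graph $Z_1$ and their second points on a graph $Z_0$, both with Lipschitz constant $o(1)$. Let $\pi_k$ be the restriction of $\pi$ to near pairs, written in the variables $(p,q)$. Its first marginal has density at most $(1+o(1))f_1(x_k)h^{n/2}$. The points in (C) lie in $\partial^e\Omega_1$ by Lemma \ref{lem:lip}, and they occur only in near pairs. Hence the density is at least $(1-o(1))f_1(x_k)h^{n/2}$ on $\theta\{W\leq R\}$. The second marginal obeys the same bounds with $f_0(y_k)$ and $V$.

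\textbf{Step 3: [Approximate duality]} Let $W^*$ be the Legendre transform of $W$. For points of $\overline\Omega_0$ and $\overline\Omega_1$ respectively, the definition of $W$ and \eqref{eq:polar} give
\begin{equation}\label{eq:leg}
W^*(q)\leq t,\qquad W\Big(\frac p{1+\delta s}\Big)\leq\frac s{1+\delta s}.
\end{equation}
If $q$ is any vector with $W^*(q)\leq R$, the second inequality gives $p\cdot q\leq(1+\delta R)s+R$ on $\overline\Omega_1$. Thus
\[
\{W^*\leq R\}\subset(1+\delta R)\{V\leq R\},
\]
and we may replace $V$ by $W^*$ in Step 2, at the price of a slightly larger $\theta$. Put $\theta_k=(1+\delta^{2/3})^{-1}$. For near pairs, \eqref{eq:leg} and \eqref{eq:polar} give
\begin{equation}\label{eq:subgrad}
W(\theta_kp)+W^*(q)-\theta_kp\cdot q\leq s+t-\theta_k(s+t-\delta st)\leq3\delta^{1/3}.
\end{equation}
So, up to an additive error $o(1)$, $q$ is a subgradient of $W$ at $\theta_kp$, and $\theta_kp$ is a subgradient of $W^*$ at $q$.

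\textbf{Step 4: [Normalization]} By \eqref{eq:W}, $K=\{W\leq1\}$ is a convex body. We make a linear change of $p$ and the dual change of $q$, which together preserve $p\cdot q$. By John's lemma we can arrange that $\overline B_1(z)\subset K\subset\overline B_n(z)$ for some $z$. In particular $K\subset\overline B_{2n}$. We multiply $\pi_k$ by a constant so that the constants in the density bounds of Step 2 become $a_k$ for the first marginal and $1$ for the second.

Let $(p,q)$ be a near pair. If $p\in B_{1/4}(z/2)\subset K/2$, then $0\leq W\leq1$ on $B_{1/5}(\theta_kp)$, and \eqref{eq:subgrad} gives $|q|\leq6$. Comparing masses, we find $a_k\leq C$.

The polar body $K^\circ$ satisfies $p\cdot q\leq\max(1,W(p))$ for all $p$ and all $q\in K^\circ$. Hence $K^\circ\subset\{W^*\leq1\}$. If $(p,q)$ is a near pair with $q\in K^\circ/2$, then \eqref{eq:subgrad} gives $W(\theta_kp)\leq\frac12\max(1,W(\theta_kp))+o(1)$, so $\theta_kp\in K$. Comparing masses, we find $|K^\circ|\leq Ca_k$.

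Since $K^\circ\supset B_{1/(2n)}$, it follows that $1/C\leq a_k\leq C$ and $K^\circ\subset B_C$. Therefore $B_{1/C}\subset K\subset\overline B_{2n}$.

\textbf{Step 5: [The limit is quadratic]} Along a subsequence, $a_k\to a>0$, the measures $\pi_k$ converge vaguely to some $\pi_\infty$, and $W=W_k$ epi-converges to a lower semicontinuous convex function $W_\infty\geq0$. The limit vanishes at $0$, is finite near $0$, and has bounded sublevel sets. A priori it may take the value $+\infty$. The functions $W_k^*$ epi-converge to $W_\infty^*$. The two convergences are locally uniform on the interiors $P$ and $Q$ of the domains of $W_\infty$ and $W_\infty^*$. For these facts see \cite[Theorems 7.6, 7.17 and 11.34]{RW}.

By \eqref{eq:subgrad}, every limit of near pairs lies in the graph of $\partial W_\infty$, and so does the support of $\pi_\infty$. A compact subset of $P$ is contained in $\theta\{W_k\leq R\}$ for some $\theta,R$ and all large $k$. When $p$ ranges over such a set, \eqref{eq:subgrad} keeps $q$ bounded, so no mass escapes. The same is true for $Q$. As $\partial P$ and $\partial Q$ are null, the marginals of $\pi_\infty$ have densities $a1_P$ and $1_Q$. Since $W_\infty^*$ is differentiable almost everywhere in $Q$, we get
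\[
|\partial W_\infty(E)|=\pi_\infty(E\times\R^n)=a|E\cap P|\qquad\text{for every Borel set }E\subset\R^n.
\]
By Lemma \ref{lem:liouville}, $W_\infty$ is a positive definite quadratic form. After one more fixed linear change, $W_\infty=|p|^2/2$. Then $|p-q|\to0$ uniformly over near pairs with $\min(|p|,|q|)\leq5$.

\textbf{Step 6: [Conclusion]} In the final variables, $\xi'=Mp$ and $\eta'=Nq$ with $M^TN=hI$. For large $k$, (C) provides points $\xi(p)\in Z_1$ and $e+\eta(q)\in Z_0$ for $|p|,|q|\leq5$. They have bounded $s$ and $t$, and they occur only in near pairs. By \eqref{eq:size}, $\|M\|^2,\|N\|^2\leq C\delta\mu$, and so $\|M\|^2\|N\|^2\leq C\delta h$. Together with Step 5, this verifies the hypotheses of Lemma \ref{lem:flat}. Thus $\xi(p)$ is regular for $|p|\leq1/300$.

By assumption there is $\xi\in\Sigma_1$ with $|\xi|<\delta\mu^{1/\alpha}\leq\delta\mu$. Let $\nu$ be a partner direction at $\xi$. Since $\tau(0)\geq\mu$, we have $|\xi+\nu+\mu e|\geq1+\mu$. Using $|\nu+\mu e|^2=(1+\mu)^2-\mu|\nu-e|^2$, we find $|\nu-e|^2\leq4|\xi|/\mu\leq4\delta$. So $\xi$ lies on the graph $Z_1$ given by (G). It remains to show that $M^{-1}\xi'\to0$, because then $\xi$ is regular, which is a contradiction.

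If $d\geq3$, then \eqref{eq:W} gives $W_k(M^{-1}\xi')\leq|\xi|^2/(h\mu)\leq4\delta$. Since the convex functions $W_k$ converge locally uniformly to $|p|^2/2$, the claim follows. If $d=2$, then $M$ and $N$ are scalars with $MN=h$, and $M/N$ is comparable to $a_k$. So $|M|\geq c\sqrt h=c\sqrt\delta\,\mu/2$, while $|\xi|\leq\delta\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
By symmetry we take $i=1$. Let $r=c\mu^{1/\alpha}$ with $\mu\leq1$. By Proposition \ref{prop:radius}, $\sigma_1$-almost every $x\in F$ with $\dist(x,\Sigma_1)<r$ has $\tau(x)<\mu$ or $\tau(T(x))<\mu$. By Proposition \ref{prop:nec}, these points have $m_1$-measure at most $C\mu$. Since $f_1$ is bounded below on $F$ and $\sigma_1(F)<\infty$, this proves \eqref{eq:mink}.

In particular $\sigma_1(\Sigma_1)=0$. The set $S_1^*$ is dense in $S_1$, and $S_1$ is a Lipschitz graph near each of its points. Hence the regular points are dense. In a compact part of a Lipschitz chart, a small ball of radius $r$ centered on $S_1$ has $\sigma_1$-measure at least $cr^n$. By \eqref{eq:mink}, the singular points there can be covered by $Cr^{\alpha-n}$ balls of radius $2r$. Countably many charts cover $\partial^e\Omega_1$, and the dimension bound follows. The last assertion is Corollary \ref{cor:classical}.
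\end{proof}

\section{Minimizers in two dimensions}\label{sec:plane}

In the plane, \eqref{eq:mink} is strong enough to give a complete local description.

\begin{theorem}\label{thm:plane}
Let $d=2$, let $\e>0$ and let $A$ be any minimizer. Then $S_i=\partial^e\Omega_i$, and $\Sigma_i$ is locally finite. Near a singular point, $S_i$ consists of two arcs that are smooth up to that point and meet at an interior angle in $(0,\pi)$.
\end{theorem}

\begin{proof}
Parametrize the components of $S_1\setminus\Sigma_1$ by arclength, periodically in the case of a closed curve. By \eqref{eq:MA} they solve the ordinary differential equation that prescribes the curvature $f_1(x)/f_0(x+\nu)-1$. Solutions of this equation exist for all values of the arclength. So if a parameter interval has a finite end, the component extends smoothly to that end, and the endpoint is singular.

Suppose that $j$ such ends lie in a compact set. For small $r$, their terminal arcs of length $r$ are disjoint and lie within distance $r$ of $\Sigma_1$. Then \eqref{eq:mink} gives $jr\leq Cr$. So the ends are locally finite.

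Fix a disc $D$, and let $a>0$ be so small that solution arcs of length $a$ meeting $D$ are injective. Since $\sigma_1$ is locally finite, a maximal family of disjoint regular arcs of length $a$ meeting $D$ is finite. Every regular point of $D$ is within arclength $a$ of an end or of a member of this family. As the regular points are dense, $S_1$ is locally covered by finitely many compact arcs whose interior points are regular. Hence $\Sigma_1$ is locally finite. Near $x\in\Sigma_1$, the margin consists of finitely many smooth arcs ending at $x$. They divide a small disc into sectors, at least one of which lies in $\Omega_1$.

Suppose that such a sector has angle zero. Its width within distance $s$ of $x$ is at most $Cs^2$. So for small $\mu$, no disc of radius $\mu$ in $\Omega_1$ touches its sides within distance $c\sqrt\mu$ of $x$. Then $m_1(\{\tau<\mu\})\geq c\sqrt\mu$, which contradicts Proposition \ref{prop:nec}(ii). Thus $x\in\partial^e\Omega_1$, and by Lemma \ref{lem:lip} there are exactly two arcs. Their interior angle is at most $\pi$ by \eqref{eq:ball}. All of this applies to $S_0$ as well.

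If the angle were $\pi$, uniqueness for the differential equation would make $S_1$ smooth near $x$. Then $T$ would map it onto a smooth arc of $S_0$, because its speed $f_1/f_0$ is positive. This arc would be all of the Lipschitz curve $S_0$ near $T(x)$, and $x$ would be regular.
\end{proof}

\subsection{A simple example}
The adversary can create singularities when the Bayes boundary has none. We use an unbalanced version of the four-Gaussian configuration in \cite[Section 6]{GM}. Let $\rho_1$ be the equal mixture of the planar Gaussians with centers $\pm(0.6,0.6)$ and covariance $\varsigma^2I$. Define $\rho_0$ in the same way with centers $\pm(0.6,-0.6)$.

\begin{proposition}\label{prop:example}
Let $w_0\neq w_1$ and $\e=1/2$. The Bayes boundary is smooth and non-degenerate, but for small $\varsigma$ the margins of every minimizer have a corner. If both densities are multiplied by a standard Gaussian density in $d-2$ further variables, there is a minimizer for which $\Sigma_1\cap\partial^e\Omega_1$ has dimension $d-2$.
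\end{proposition}

\begin{proof}
In coordinates along the diagonals,
\[
\log(\rho_1/\rho_0)=\log\cosh(\sqrt{0.72}\,x_1/\varsigma^2)-\log\cosh(\sqrt{0.72}\,x_2/\varsigma^2).
\]
The only critical value of this function is $0$, which gives the first claim.

Classifying by the original quadrants has risk at most $\exp(-0.1^2/2\varsigma^2)$. Let $c$ be a center of class $i$, and suppose that some point of $B_{0.05}(c)$ is not in $\Omega_i$. By \eqref{eq:dual}, it lies in a closed unit disc disjoint from $\Omega_i$. So $B_{0.07}(c)\setminus\Omega_i$ contains a disc of radius $0.01$, and the risk is at least a constant times $\exp(-0.07^2/2\varsigma^2)$. This is impossible for small $\varsigma$. Hence $B_{0.05}(c)\subset\Omega_i$.

It follows that each $x\in\overline\Omega_0\cup\overline\Omega_1$ is at distance at least $1.05$ from both centers of the other class. By the parallelogram law, $|x|^2\geq1.05^2-0.72$, so $|x|>0.6$. Let $x$ be a point of $\overline\Omega_1$ closest to the origin. Then $0.6<|x|<1$. If $x$ were regular, its partner would be $x-x/|x|$, which has norm less than $0.4$. This is impossible, so $x$ is a corner by Theorem \ref{thm:plane}.

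Finally, the planar slices of an admissible pair in $\R^d$ are admissible. By Fubini's theorem, $A\times\R^{d-2}$ is a minimizer for the product densities.
\end{proof}

\section{Uniqueness and the geometric flow for large budgets}\label{sec:flow}

We now let the budget vary and write $\ell=2\e$. The densities are fixed.

\subsection{Uniqueness}
In this subsection distances may be measured in any norm on $\R^d$. An \emph{optimal pair} is a maximizer of $f_1(U_1)+f_0(U_0)$ among admissible pairs. The first assertion of Lemma \ref{lem:cores} holds for every norm, with the same proof, so the cores of any minimizer form an optimal pair.

\begin{theorem}\label{thm:unique}
For almost every $w_1\in(0,1)$ the following hold.
\begin{enumerate}[(i)]
\item For all but countably many $\e>0$, the optimal pair is unique up to null sets.
\item For almost every $\e>0$ there is a constant $C$ such that optimal pairs for $\e$ and for any $\e'$ near $\e$ satisfy $\rho_i(\Omega_i^{\e'}\triangle\Omega_i^{\e})\leq C|\e'-\e|$ for $i=0,1$.
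\end{enumerate}
\end{theorem}

Cores that agree up to null sets have the same closures, so they are equal by \eqref{eq:dual}. Some weights must be excluded: if $\rho_0=\rho_1$ and $w_0=w_1$, both constant classifiers are optimal for every $\e$.

\begin{lemma}\label{lem:kneser}
For every compact interval $I\subset(0,\infty)$ there is a constant $C$ such that, for every $U\subset\R^d$, the function $\ell\mapsto\rho_0(\{\dist(\cdot,U)<\ell\})-C\ell^2$ is concave on $I$.
\end{lemma}

\begin{proof}
By monotone convergence along a countable dense subset, we may assume that $U=\{a_1,\dots,a_J\}$. Assign each point of $\R^d$ to its nearest $a_j$, breaking ties by the smallest index. By the triangle inequality, the cell of $a_j$ is star-shaped about $a_j$. Let $R_j(\omega)$ be its radial function in polar coordinates $dz=s^{d-1}ds\,d\omega$ for the norm. Then
\[
G(\ell):=\rho_0(\{\dist(\cdot,U)<\ell\})=\sum_j\int\!\!\int_0^{\min(\ell,R_j(\omega))}\rho_0(a_j+s\omega)s^{d-1}\,ds\,d\omega.
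\]
The derivative of each inner integral jumps downward at $\ell=R_j(\omega)$. So, as distributions,
\[
G''(\ell)\leq\sum_j\int_{\{R_j>\ell\}}\partial_\ell\big(\rho_0(a_j+\ell\omega)\ell^{d-1}\big)\,d\omega.
\]
Let $\bar\rho(z)$ be the supremum of $\rho_0+|\nabla\rho_0|$ over the ball of radius $\max I$ around $z$. For $\ell\in I$ the last integrand is at most $C\int_0^\ell\bar\rho(a_j+s\omega)s^{d-1}ds$. Hence $G''\leq C\int\bar\rho<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Put $\lambda=w_1/w_0$ and $J_\lambda(U_1,U_0)=\lambda\rho_1(U_1)+\rho_0(U_0)$. The maximum of $J_\lambda$ over admissible pairs is
\[
\V(\ell,\lambda)=\sup_U\Phi_U(\ell,\lambda),\qquad\Phi_U(\ell,\lambda)=\lambda\rho_1(U)+\rho_0(\{\dist(\cdot,U)\geq\ell\}).
\]
By Lemma \ref{lem:kneser}, the functions $\Phi_U+C\ell^2$ and $\V+C\ell^2$ are convex on $I\times(0,\infty)$.

Let $\Omega=(\Omega_1,\Omega_0)$ be optimal and let $U=(U_1,U_0)$ be admissible. Then $U^+=(U_1\cup\Omega_1,U_0\cap\Omega_0)$ and $U^-=(U_1\cap\Omega_1,U_0\cup\Omega_0)$ are admissible, and
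\begin{equation}\label{eq:lattice}
\V-J_\lambda(U)=\big(\V-J_\lambda(U^+)\big)+\big(\V-J_\lambda(U^-)\big).
\end{equation}

(i) Suppose that $\V$ is differentiable at $(\ell,\lambda)$. Since $J_\lambda$ is affine in $\lambda$, every optimal pair has $\rho_1(U_1)=\partial_\lambda\V$. If $U$ is optimal, so are $U^\pm$ by \eqref{eq:lattice}. Hence $U_1\triangle\Omega_1$ is null. Then $J_\lambda(U^+)=J_\lambda(U^-)$ shows that $U_0\triangle\Omega_0$ is null.

The points where a convex function of two variables is not differentiable lie on countably many curves of finite length \cite{Zaj}. Each such curve meets almost every line $\lambda=\text{const}$ in a finite set. This proves (i).

(ii) By the theorems of Alexandrov and Fubini, it suffices to consider a point $(\ell,\lambda)$ where $\V$ has a second order Taylor expansion. For admissible $U$ and small $|s|$,
\[
J_\lambda(U)+s\rho_1(U_1)\leq\V(\ell,\lambda+s)\leq\V(\ell,\lambda)+s\rho_1(\Omega_1)+Cs^2.
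\]
Take $s$ to be a small multiple of $\rho_1(U_1)-\rho_1(\Omega_1)$. Applying the result to $U^\pm$ and using \eqref{eq:lattice}, we get
\begin{equation}\label{eq:growth}
\V(\ell,\lambda)-J_\lambda(U)\geq c\,\rho_1(U_1\triangle\Omega_1)^2.
\end{equation}
Now let $U_1$ be the first set of an optimal pair at $\ell+t$. We omit $\lambda$ from the notation. Convexity of $\Phi_{U_1}+C\ell^2$ and the Taylor expansion give
\[
\Phi_{U_1}(\ell)\geq2\Phi_{U_1}(\ell+t)-\Phi_{U_1}(\ell+2t)-Ct^2\geq2\V(\ell+t)-\V(\ell+2t)-Ct^2\geq\V(\ell)-C't^2.
\]
By \eqref{eq:growth}, $\rho_1(U_1\triangle\Omega_1)\leq C|t|$. Exchanging the labels gives the bound for $i=0$.
\end{proof}

\subsection{Geometric flow}
We return to the Euclidean norm.

\begin{theorem}\label{thm:flow}
For almost every $w_1\in(0,1)$ the following holds. Choose any minimizer $A_\e$ for each $\e>0$. Then for almost every $\e>0$, each point of $\partial_{\rm reg}A_\e$ has a neighborhood in which $\partial A_{\e'}$, for all $\e'$ close to $\e$, is a smooth normal graph over $\partial A_\e$. Its height $\psi_{\e'}$ satisfies
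\[
\frac{\psi_{\e'}}{\e'-\e}\longrightarrow v\quad\text{in }C^m\text{ for every }m,\qquad\text{as }\e'\to\e,
\]
and $v$ solves the evolution equation \eqref{eq:flow}.
\end{theorem}

\begin{proof}
Fix weights as in Theorem \ref{thm:unique}. Fix a countable family of test functions $\zeta$ that contains a uniformly dense subset of $C_c(B)$ for each rational ball $B$. By Theorem \ref{thm:unique}(ii) and Stepanov's theorem, for almost every $\e$ the estimate in (ii) holds and all the functions $\e'\mapsto\int_{\Omega_1^{\e'}}\zeta$ are differentiable at $\e$. Fix such an $\e$, rescale so that $2\e=1$, and index the nearby cores by $\ell=2\e'$. Choose coordinates in which a given regular point of $S_1$ is $0$ and its partner is $e$. Near $0$, $S_1$ is the graph of a smooth function $\varphi$.

\textbf{Step 1: [Convergence of partners]} Every compact subset of $\Omega_i$ is contained in $\Omega_i^\ell$ for $\ell$ close to $1$. Indeed, by \eqref{eq:dual}, a point outside $\Omega_i^\ell$ lies in a closed ball of radius $\ell$ disjoint from $\Omega_i^\ell$, whereas $\rho_i(\Omega_i\setminus\Omega_i^\ell)\to0$.

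Suppose that partners $x_\ell\in S_1^\ell$ and $y_\ell\in S_0^\ell$ converge to $x$ and $y$ along a sequence $\ell\to1$, with $x$ close to $0$. Then $x\notin\Omega_1$, $\dist(x,\Omega_0)\geq1$ and $\dist(y,\Omega_1)\geq1$. Points near $0$ outside $\overline\Omega_1$ lie on segments between partners, so their distance to $\Omega_0$ is less than $1$. Hence $x\in S_1$. As $B_1(y)$ is an exterior ball at $x$, we also have $y=T(x)$.

By (G), it follows that in a fixed small cylinder around $0$ the margin $S_1^\ell$ lies on a graph. It meets every vertical segment, because the bottom of the cylinder is in $\Omega_1^\ell$ and the top is not. So it is the graph of a function $\varphi_\ell$, with $\varphi_\ell\to\varphi$ uniformly, and the partners converge uniformly too. The same holds near $e$.

\textbf{Step 2: [Regularity persists]} Let $H=I+D\nu(0)>0$, so that $T(\xi)'=H\xi'+o(|\xi'|)$ on $S_1$. Put $M=\sqrt h\,H^{-1/2}$ and $N=\sqrt h\,H^{1/2}$. Take first $h$ small and then $\ell$ close to $1$. By Step 1, the cores $\ell^{-1}\Omega_i^\ell$ satisfy the hypotheses of Lemma \ref{lem:flat}. So on a fixed ball the graph of $\varphi_\ell$ consists of regular points. By \eqref{eq:MA}, $\varphi_\ell$ is a classical solution of
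\[
\mathcal F_\ell:=f_1(x)-f_0(x+\ell\nu)\prod_j\max(1+\ell k_j,0)=0,
\]
where $x$, $\nu$ and $k_j$ are the point, normal and principal curvatures of the subgraph.

\textbf{Step 3: [Uniform estimates]} The operator $\mathcal F_\ell$ is non-decreasing in the Hessian. It is smooth and uniformly elliptic near the second order jet of $\varphi$. On a small ball, the Dirichlet problem for its linearization at $\varphi$ is uniquely solvable. The implicit function theorem therefore gives smooth solutions $\tilde\varphi_\ell$ of $\mathcal F_\ell=0$ with $\tilde\varphi_\ell-\varphi=O(|\ell-1|)$ in every interior $C^m$ norm.

The difference $\varphi_\ell-\tilde\varphi_\ell$ tends to zero uniformly. By Theorem \ref{thm:Savin}, it is uniformly small in $C^{2,\alpha_0}$ on a smaller ball. By Schauder theory, it is then bounded in every interior $C^m$ norm. So it solves a homogeneous linear elliptic equation with uniformly smooth coefficients. Interior estimates for this equation and Theorem \ref{thm:unique}(ii) give, on nested balls $B'\Subset B$,
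\[
\|\varphi_\ell-\tilde\varphi_\ell\|_{C^m(B')}\leq C_m\|\varphi_\ell-\tilde\varphi_\ell\|_{L^1(B)}\leq C_m'|\ell-1|.
\]

\textbf{Step 4: [Differentiation]} The quotients $(\varphi_\ell-\varphi)/(\ell-1)$ are bounded in every $C^m(B')$. Any limit point is determined by the derivatives of the integrals $\int_{\Omega_1^\ell}\zeta$, so the quotients converge. The maps $(x,s)\mapsto x+s\nu$ for $S_1^\ell$ converge smoothly, so they cover a fixed neighborhood of $e/2$ diffeomorphically. As in Corollary \ref{cor:classical}, $\partial A_{\e'}$ coincides there with the surface parallel to the graph of $\varphi_\ell$ at distance $\e'$. This proves the assertions about $\psi_{\e'}$.

Under a normal motion with velocity $v$ we have $\dot z=v\nu$, $\dot\nu=-\nabla v$ and $\dot\kappa=-\nabla^2v-v\kappa^2$. Equation \eqref{eq:nec} holds for every $\e'$ near $\e$. Differentiating its logarithm gives
\[
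g_0\cdot\big((v+1)\nu-\e\nabla v\big)-g_1\cdot\big((v-1)\nu+\e\nabla v\big)+\tr\Big[\big((I+\e\kappa)^{-1}+(I-\e\kappa)^{-1}\big)(\kappa+\e\dot\kappa)\Big]=0,
\]
which is \eqref{eq:flow}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The necessary condition of \cite{GM} holds classically for every minimizer at every budget, away from a singular set that is small on the margins and that can be non-empty even for Gaussian mixtures. For generic weights, the evolution equation holds at almost every budget. Several questions remain open.

\begin{enumerate}
\item For $d\geq3$, the optimal bound on the dimension of $\Sigma_i\cap\partial^e\Omega_i$ lies between $d-2$ and $d-5/3$. In these dimensions we have not estimated the set $S_i\setminus\partial^e\Omega_i$ of points where the core has density zero, nor the set of midpoints of singular partners.
\item Theorem \ref{thm:flow} shows that minimizers follow the flow, but not that the flow determines them. An initial value problem would need conditions on the singular set and a rule for jumps. Theorem \ref{thm:plane} makes the plane a natural first case.
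\item The regularity theory uses the Euclidean identity \eqref{eq:identity}. For $\ell^\infty$ attacks, only Theorem \ref{thm:unique} is available from our arguments.
\end{enumerate}

\appendix
\section{Tools from elliptic regularity}

A function is $c$-convex if it has the form $u(p)=\sup_q(-c(p,q)+a_q)$. The associated map $T_u$ is defined almost everywhere by $-D_pc(p,T_u(p))=\nabla u(p)$, and $\partial_cu$ denotes the $c$-subdifferential. We use the following case of \cite[Theorems 4.3 and 5.3]{DF}.

\begin{theorem}[De Philippis--Figalli]\label{thm:DF}
There is $\gamma_0=\gamma_0(n)>0$ with the following property. Let $\mathcal C_1,\mathcal C_2\subset\R^n$ be closed sets with $B_{1/3}\subset\mathcal C_j\subset B_3$, and let $f,g$ be densities supported in $\mathcal C_1,\mathcal C_2$. Let $c$ be smooth, and let $u$ be $c$-convex with $\partial_cu(\mathcal C_1)\subset B_3$ and $(T_u)_\sharp f=g$. If
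\[
\|f-1_{\mathcal C_1}\|_\infty+\|g-1_{\mathcal C_2}\|_\infty+\|c+p\cdot q\|_{C^3(B_3\times B_3)}+\big\|u-\tfrac12|p|^2\big\|_{C^0(B_3)}\leq\gamma_0,
\]
then $u\in C^{1,1/2}(B_{1/9})$. If in addition $f\in C^{0,1/2}(\mathcal C_1)$ and $g\in C^{0,1/2}(\mathcal C_2)$, then $u\in C^{2,1/2}(B_{1/9})$.
\end{theorem}

The next result is \cite[Theorem 1.1]{Sav}.

\begin{theorem}[Savin]\label{thm:Savin}
Let $\mathcal F(X,p,z,x)$ be non-decreasing in the symmetric matrix $X$, with $\mathcal F(0,0,0,x)=0$ for $x\in B_1$. Suppose that for $\|X\|,|p|,|z|\leq\delta$ it is uniformly elliptic and bounded in $C^2$. Then there are $c>0$ and $\alpha_0\in(0,1)$, depending only on $n$, $\delta$ and these bounds, such that every viscosity solution of $\mathcal F(D^2u,\nabla u,u,x)=0$ with $|u|\leq c$ in $B_1$ satisfies $\|u\|_{C^{2,\alpha_0}(B_{1/2})}\leq\delta$.
\end{theorem}

The J\"orgens--Calabi--Pogorelov theorem states that a finite convex function on $\R^n$ whose Monge--Amp\`ere measure is a positive multiple of Lebesgue measure is a quadratic polynomial; see \cite{Fig}. We need it for functions that may be infinite.

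\begin{lemma}\label{lem:liouville}
Let $W:\R^n\to[0,\infty]$ be convex and lower semicontinuous, with bounded sublevel sets and $W(0)=0$. Suppose that the interior $P$ of its domain contains $0$, and that for some $a>0$ we have $|\partial W(E)|=a|E\cap P|$ for all Borel sets $E\subset\R^n$. Then $W$ is a positive definite quadratic form.
\end{lemma}

\begin{proof}
It suffices to show that $P=\R^n$. Put $K_r=\{W\leq r\}$ and fix $r>0$. After a linear change of variables, which changes $a$, we have $\overline B_1(z)\subset K_{2r}\subset\overline B_n(z)$. Subgradients on $B_{1/2}(z)$ have norm at most $4r$, so $a\leq C(n)r^n$.

Let $p\in K_r$ and $q\in r(K_{2r}-p)^\circ$. The convex function $W(\cdot)-W(p)-q\cdot(\,\cdot-p)$ vanishes at $p$ and is non-negative where $W=2r$. It is therefore non-negative outside $K_{2r}$, and it attains its minimum in $K_{2r}$. Hence $q\in\partial W(K_{2r})$, and
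\[
|(K_{2r}-p)^\circ|\leq r^{-n}a|K_{2r}|\leq C(n).
\]
This polar set is convex and contains $B_{1/(2n)}$, so it lies in a ball of radius $C(n)$. Equivalently, $B_{c(n)}(p)\subset K_{2r}$. Since $|p|\leq2n$, we obtain $(1+c'(n))K_r\subset K_{2r}$. This inclusion is invariant under linear maps and holds for every $r$. Iterating it gives $P=\R^n$.
\end{proof}

\end{document}
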